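# Where B-Differentiability Fails in Nonlinear Programming Problems with Nonunique Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sets of parameter values at which a stable solution of a nonlinear program can fail to be B-differentiable. The data are of class $C^r$, $2\le r\le\infty$, and the Mangasarian-Fromovitz condition holds. Stability means that the solution is continuous and moves at most linearly under tilt perturbations, locally uniformly in the parameter. The sets in question are exactly the finite unions of locally closed sets that lie, locally, in a transversal intersection of a $C^r$ and a $C^{r-1}$ hypersurface. They thus have codimension at least two, although Lipschitz continuity can fail on any closed nowhere dense set. We also show that the linear images of the values of the solution's proto-derivative are, as the program varies, exactly the nonempty compact connected semialgebraic sets. No constant rank, genericity or analyticity assumption is made.

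## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be open, and let $f_0,\dots,f_m$ be of class $C^r$ on $\mathbb R^n\times\Omega$, where $2\le r\le\infty$. Put $G=(f_1,\dots,f_m)$ and $K=\mathbb R^s_-\times\{0\}^{m-s}$. We consider the problem

$$\text{minimize } f_0(x,w)-\langle v,x\rangle\ \text{ over all $x$ with }\ G(x,w)\in K, \tag{1}$$

with parameter $w$ and tilt $v$. Its *quasi-solutions* are the points $x$ that admit a multiplier $y$ with

$$y\in N_K(G(x,w)),\qquad v=\nabla_xf_0(x,w)+\sum_{i=1}^m y_i\nabla_xf_i(x,w). \tag{2}$$

They form a set $S(w,v)$. The Mangasarian-Fromovitz constraint qualification (MFCQ) holds at a feasible $(x,w)$ if no nonzero $y\in N_K(G(x,w))$ has $\sum y_i\nabla_xf_i(x,w)=0$.

Levy and Rockafellar [8] proved that MFCQ makes $S$ proto-differentiable, and they computed the derivative. They deduced that a single-valued continuous $S$ is B-differentiable wherever its proto-derivative is also single-valued. That proviso is the subject of this paper. On what sets can it fail, and what can the values of the derivative then be?

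Earlier work mostly adds to MFCQ the strong second-order sufficient condition for every multiplier. The solution is then continuous [7], calm [14] and directionally differentiable [16]. Calmness gives differentiability almost everywhere by Stepanov's theorem; see [15] for a related result on nonsmooth problems. Robinson's two-parameter example [14] nevertheless has a solution that is neither locally Lipschitz nor B-differentiable. Ralph and Dempe [12] recover both properties from a constant rank condition. Recent accounts are given in [9] and [11], and the derivative formula of [8] is extended in [5].

One might hope to bound the exceptional set by the set where the rank condition, or Lipschitz continuity, fails. We shall see that these sets can have positive measure even for $C^\infty$ quadratic programs. For a stable solution, however, B-differentiability fails only within finitely many submanifolds of codimension two. Theorem 4.5 characterizes the exceptional sets for B-differentiability and Lipschitz continuity simultaneously. Theorem 5.1 characterizes the values of the derivative, up to auxiliary variables. The first of these rests on Theorem 3.2, which concerns the multivalued mapping $S$ and requires only MFCQ.

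Our method is to sort the quasi-solutions into finitely many classes, according to the linear dependences among gradients. The formula of [8] turns out to be invariant under translations tangent to a class. Bounding singular sets through translation invariance of tangent cones is an idea from geometric measure theory (see [17]). The model for an exact description of exceptional sets is Zajíček's theorem on convex functions [19].

## 2 Proto-derivatives

Let $\Gamma$ be the set of $\zeta=(x,w,v)$ such that $x\in S(w,v)$ and MFCQ holds at $(x,w)$. Proto-differentiability at $\zeta$ means that $(\Gamma-\zeta)/t$ converges as $t\downarrow0$, in the Painlevé-Kuratowski sense, to a cone $T=T(\zeta)$. We write $x'\in S'(w',v')$ when $(x',w',v')\in T$.

Fix $\zeta\in\Gamma$ and evaluate all derivatives there. Let $I=\{i\ge1: f_i(x,w)=0\}$, and let $Y$ be the set of multipliers in (2), which is a polytope by MFCQ. With $p'=(x',w')$, put

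$$\ell_y=f_0+\sum y_if_i,\qquad H_yp'=\nabla^2_{xx}\ell_y\,x'+\nabla^2_{xw}\ell_y\,w',\qquad q(y)=\sum y_i\nabla_wf_i,\qquad Q=q(Y).$$

**Theorem 2.1** ([8, Theorems 3.1 and 3.2]). *The mapping $S$ is proto-differentiable at every $\zeta\in\Gamma$. One has $(p',v')\in T$ if and only if there are $y\in Y$ and $\eta\in\mathbb R^m$ such that*

(T1) *$\langle\nabla f_i,p'\rangle\le0$ for $i\in I$, with equality if $i>s$ or $y_i\ne0$;*

(T2) *$\sum(y_i-\tilde y_i)\langle p',\nabla^2f_i\,p'\rangle\ge0$ for all $\tilde y\in Y$ with $q(\tilde y)=q(y)$;*

(T3) *$v'=H_yp'+\sum\eta_i\nabla_xf_i$, where $\eta_i=0$ unless $i\in I$ and $\langle\nabla f_i,p'\rangle=0$, and $\eta_i\ge0$ if $i\le s$ and $y_i=0$.*

Here $\eta$ stands for $y'-y_0'y$ in the notation of [8]. Under (T1), every $\tilde y\in Y$ satisfies

$$\langle q(\tilde y)-q(y),w'\rangle=\sum\tilde y_i\langle\nabla f_i,p'\rangle\le0. \tag{3}$$

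Thus $q(y)$ maximizes $\langle\cdot,w'\rangle$ over $Q$, and (T1) remains true with any $\tilde y\in Y$ having $q(\tilde y)=q(y)$ in place of $y$. We call $w'$ *exposing* if the maximizer over $Q$ is unique. Exposing vectors are dense.

Choose $\rho>0$ so that $\nabla^2_{xx}\ell_y+\rho\,\mathrm{Id}\succeq\mathrm{Id}$ for all $y\in Y$, and define $\pi(x',w',v')=(w',v'+\rho x')$.

**Proposition 2.2**

(a) *The only point of $T$ that $\pi$ maps to $0$ is $0$.*

(b) *If $w'$ is exposing, then for each $u'$ at most one point of $T$ is mapped to $(w',u')$.*

(c) *Let $t_k\downarrow0$, $w_k'\to w'$ and $u'\in\mathbb R^n$. For large $k$ there are $\zeta_k\in\Gamma$ such that the quotients $(\zeta_k-\zeta)/t_k$ are bounded and are mapped by $\pi$ to $(w_k',u')$. In particular, $\pi(T)=\mathbb R^{d+n}$.*

**Proof.** For (a), put $w'=0$ and $v'=-\rho x'$ in (T3) and take the inner product with $x'$. This gives $0\ge|x'|^2$.

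For (b), take two such points, with data $(p',y,\eta)$ and $(\tilde p',\tilde y,\tilde\eta)$. By (3), $q(y)=q(\tilde y)$. The function
$$h_y(p')=\tfrac12\langle p',\nabla^2\ell_y\,p'\rangle+\tfrac\rho2|x'|^2-\langle u',x'\rangle$$
is strongly convex in $x'$ with modulus one, and its $x'$-gradient at the first point is $-\sum\eta_i\nabla_xf_i$. We have $\eta_i\langle\nabla f_i,p'\rangle=0$. Also $\eta_i\langle\nabla f_i,\tilde p'\rangle\le0$, because (T1) holds for the pair $(\tilde p',y)$. Together with (T2), these facts give
$$h_{\tilde y}(\tilde p')\ge h_y(\tilde p')\ge h_y(p')+\tfrac12|\tilde x'-x'|^2.$$
Adding the symmetric inequality yields $\tilde x'=x'$.

For (c), let $w_k=w+t_kw_k'$ and minimize
$$f_0(\cdot,w_k)-\langle v+t_ku',\cdot\rangle+\tfrac\rho2|\cdot-x|^2$$
over the points feasible for $w_k$ in a small closed ball around $x$. In the limiting problem $x$ is the unique minimizer, since the Lagrangian has zero gradient and positive definite Hessian there. By MFCQ, the distance from $x$ to the feasible set for $w_k$ tends to zero. Hence minimizers $x_k$ exist and converge to $x$. For large $k$ they give points $\zeta_k=(x_k,w_k,v_k)\in\Gamma$ with $v_k=v+t_ku'-\rho(x_k-x)$.

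If the quotients were unbounded, a subsequence of $(\zeta_k-\zeta)/|\zeta_k-\zeta|$ would converge to a unit vector contradicting (a). ∎

A single-valued mapping $\sigma$ is *B-differentiable* at $w$ if $\sigma(w+w')=\sigma(w)+\Delta(w')+o(|w'|)$ with $\Delta$ continuous and positively homogeneous. It is *calm* at $w$ if $\sigma(w+w')-\sigma(w)=O(|w'|)$. For a continuous $\sigma$ with proto-derivative $\sigma'$ at $w$, we use three standard facts.

- Calmness is equivalent to $\sigma'(0)=\{0\}$, and it makes all values of $\sigma'$ nonempty and compact.
- B-differentiability is equivalent to single-valuedness of $\sigma'$ [8, Proposition 2.2].
- Lipschitz continuity near $w$ implies B-differentiability, because any two elements of $\sigma'(w')$ can be reached along the same sequence $t_k$.

Call a set *constructible* if it is a finite union of locally closed sets. Theorem 2.1 describes $T(\zeta)$ by a first-order formula in $v$ and the values, gradients and Hessians of the $f_i$. By the Tarski-Seidenberg theorem [3], every first-order property of $T(\zeta)$ is a semialgebraic condition on these data. Since the data are continuous in $\zeta$, *such a property holds on a constructible set of $\zeta$*. This applies to membership in $\Gamma$, to single-valuedness or linearity of $S'$ or $S'(\cdot,0)$, and to the types and hinges defined next. Continuous preimages of constructible sets are constructible.

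## 3 Structure Theorem

With $\zeta\in\Gamma$ we associate two indexed families of vector functions of class $C^{r-1}$:

$$\{\nabla_xf_0-v\}\cup\{\nabla_xf_i: i\in I\},\qquad\qquad\{\nabla f_i: i\in I\}. \tag{4}$$

The *type* of $\zeta$ consists of $I$ and the list of subfamilies of each family that are linearly dependent at $\zeta$. There are finitely many types.

Let $L=L(\zeta)$ be the space of vectors $\zeta^\circ=(p^\circ,v^\circ)$ satisfying two requirements. First, $\langle\nabla f_i,p^\circ\rangle=0$ for $i\in I$. Second, for each family $\{g_i\}$ in (4) and every coefficient vector $\mu$,

$$\sum\mu_ig_i(\zeta)=0\quad\Longrightarrow\quad\sum\mu_i\nabla g_i(\zeta)\zeta^\circ\in\operatorname{span}\{g_i(\zeta):\mu_i\ne0\}. \tag{5}$$

**Proposition 3.1**

(a) *There is a $C^{r-1}$ mapping $\Phi$ near $\zeta$, with $\ker\nabla\Phi(\zeta)=L$, that vanishes at all nearby points of $\Gamma$ of the same type as $\zeta$. These points therefore lie in a $C^{r-1}$ submanifold whose tangent space at $\zeta$ is $L$.*

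(b) *$T+L=T$. In particular, $L\subset T$.*

**Proof.** (a) Let $C$ be a circuit, that is, a minimal dependent subfamily, of one of the families (4) at $\zeta$. Fix $j\in C$. At points near $\zeta$, let $\mu^C$ minimize $|\sum_{i\in C}\mu_ig_i|$ subject to $\mu_j=1$. Since $C\setminus\{j\}$ is independent, $\mu^C$ and $R_C=\sum\mu^C_ig_i$ are of class $C^{r-1}$. Moreover $R_C$ vanishes wherever $C$ is dependent.

Differentiate the identities $\langle R_C,g_i\rangle=0$ for $i\in C\setminus\{j\}$. Since $R_C(\zeta)=0$, it follows that $\nabla R_C(\zeta)\zeta^\circ$ is the component of $\sum\mu_i^C\nabla g_i(\zeta)\zeta^\circ$ orthogonal to the span of the circuit. It vanishes exactly when the conclusion of (5) holds for $\mu^C(\zeta)$.

Every linear relation is a combination of circuit relations supported within its own support. We may thus let $\Phi$ consist of the $f_i$, $i\in I$, and all the $R_C$. A maximal set of components of $\Phi$ with independent gradients defines the submanifold.

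(b) Let $(p',v')\in T$ have data $(y,\eta)$, and let $(p^\circ,v^\circ)\in L$. We verify the conditions for their sum with the same $y$. The numbers $\langle\nabla f_i,p'\rangle$, $i\in I$, do not change, so (T1) persists.

If $\tilde y\in Y$ and $q(\tilde y)=q(y)$, then $\mu=y-\tilde y$ is a relation in the second family. By (5), $\sum\mu_i\nabla^2f_i\,p^\circ$ is a combination of gradients $\nabla f_i$ with $y_i\neq0$ or $\tilde y_i\ne0$. These gradients are orthogonal to $p^\circ$ and, by (3), to $p'$. The quadratic form in (T2) therefore has the same value at $p'+p^\circ$ as at $p'$.

Finally, (2) is a relation in the first family, so (5) gives $H_yp^\circ-v^\circ\in\operatorname{span}\{\nabla_xf_i:y_i\ne0\}$. The corresponding $\eta_i$ are unrestricted, and adjusting them restores (T3). ∎

By a *$k$-patch* we mean a locally closed set that, near each of its points, lies in a $C^{r-1}$ submanifold of dimension at most $k$. It is empty if $k<0$.

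Every open cover of an open subset of $\mathbb R^e$ has an open refinement made of $e+1$ families, each consisting of pairwise disjoint sets [10]. A $k$-patch is consequently contained in finitely many embedded submanifolds of dimension at most $k$, which need not be closed or connected.

Put $N=n+d$. A *hinge* is a union of two distinct $N$-dimensional closed half-subspaces with the same boundary. An $N$-dimensional subspace is a special case.

**Theorem 3.2** *The points of $\Gamma$ at which $T$ is not an $N$-dimensional subspace form a finite union of $(N-1)$-patches. The points at which $T$ is not a hinge form a finite union of $(N-2)$-patches.*

**Proof.** By Propositions 2.2(a) and 3.1(b), $\pi$ is injective on $L$, and $T\cap\pi^{-1}(\pi L)=L$. Hence $\dim L\le N$, and $T=L$ if equality holds.

Suppose that $\dim L=N-1$. In each open half-space bounded by $\pi L$, choose a point $(w',u')$ with $w'$ exposing. By Proposition 2.2(b,c), exactly one element of $T$ lies over each of these two points. Call the elements $\zeta'_+$ and $\zeta'_-$. Homogeneity and invariance under $L$ now force
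$$T=(L+\mathbb R_+\zeta'_+)\cup(L+\mathbb R_+\zeta'_-),$$
which is a hinge.

Thus $\dim L\le N-1$ on the first set in the theorem, and $\dim L\le N-2$ on the second. Both sets are constructible. Split them into finitely many locally closed sets of constant type and apply Proposition 3.1(a). ∎

It follows that the proviso in [8, Theorem 3.3] can be replaced by calmness, which is plainly necessary, outside a set of codimension two.

**Corollary 3.3** *Suppose that $S$, or a localization of it, is single-valued and continuous on an open set of pairs $(w,v)$, with MFCQ holding along its graph. Then the points where it is calm but not B-differentiable form a finite union of $(N-2)$-patches.*

**Proof.** The set is constructible. At a point of calmness, the projection $(x',w',v')\mapsto(w',v')$ maps $T$ onto $\mathbb R^N$ and annihilates no nonzero element of $T$. If $T$ is a hinge, its two halves must then project bijectively onto opposite half-spaces, so $S'$ is single-valued.

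Otherwise $\dim L\le N-2$. The projection is injective on $L$, so it locally embeds the submanifold of Proposition 3.1(a). By continuity of $S$, the image contains all nearby pairs $(w,v)$ of the same type. ∎

## 4 Exceptional Sets

We now hold the tilt at zero. This loses nothing, since a variable tilt can be included in $w$. A *stable branch* is a continuous mapping $\sigma:\Omega\to\mathbb R^n$, with $(\sigma(w),w,0)\in\Gamma$ for all $w$, such that each $\bar w\in\Omega$ admits a constant $\kappa$ with

$$|x-\sigma(w)|\le\kappa|v|\quad\text{for all }(x,w,v)\in\Gamma\text{ near }(\sigma(\bar w),\bar w,0). \tag{6}$$

MFCQ is thus part of the definition. A stable branch exists locally under MFCQ and the strong second-order condition for every multiplier; see [7] and [4, Chapter 5]. Condition (6) is a one-sided form of the "full substability" of [2], and it does not require $\sigma(w)$ to be a minimizer. Some such condition is needed below: $f_0=x^4/4-wx$ has the solution $w^{1/3}$.

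**Proposition 4.1** *A stable branch is everywhere calm and proto-differentiable, with $\sigma'(w')=S'(w',0)$. This set is a singleton when $w'$ is exposing.*

**Proof.** If $(x_k,w_k,v_k)\in\Gamma$ approaches the reference point with $v_k=o(t_k)$, then $x_k=\sigma(w_k)+o(t_k)$ by (6). Together with Theorem 2.1, this proves proto-differentiability and the formula.

Suppose that $(x',w',0)\in T$ is the only point of $T$ with its image under $\pi$. By Proposition 2.2, this is so for the origin, and also whenever $w'$ is exposing. Let $\tilde x'\in\sigma'(w')$ be obtained along sequences $t_k\downarrow0$ and $w_k'\to w'$. Apply Proposition 2.2(c) to these sequences with $u'=\rho x'$. The resulting quotients must converge to $(x',w',0)$, so the first paragraph gives $\tilde x'=x'$.

Hence $\sigma'(0)=\{0\}$, and the remaining assertions follow. ∎

**Theorem 4.2** *A stable branch is of class $C^{r-1}$ on a dense open set, and it is differentiable outside a finite union of $(d-1)$-patches. Outside a finite union of $(d-2)$-patches it is B-differentiable, with a derivative that is linear on each side of some hyperplane.*

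**Proof.** Give $w$ the type of $(\sigma(w),w,0)$, and fix $\bar w$. The space $L_0=\{p^\circ:(p^\circ,0)\in L\}$ is the kernel of the derivative of $\Phi(\cdot,\cdot,0)$, and translation by $L_0$ preserves the graph of $\sigma'$. Since $\sigma'(0)=\{0\}$, the space $L_0$ projects bijectively onto a subspace $W$ of $\mathbb R^d$.

The implicit function theorem, applied to a maximal independent set of components of $\Phi(\cdot,\cdot,0)$, therefore gives a $C^{r-1}$ submanifold $M\subset\mathbb R^d$ of dimension $\dim W$ and a $C^{r-1}$ mapping $X$, which we extend to a neighborhood of $\bar w$, such that

$$w\in M\ \text{ and }\ \sigma(w)=X(w)\quad\text{for all $w$ near $\bar w$ of the same type as $\bar w$.} \tag{7}$$

By translation invariance, $\sigma'$ is single-valued and linear on $W$. If $W=\mathbb R^d$, then $\sigma$ is differentiable at $\bar w$. If $W$ is a hyperplane, choose an exposing vector on each side of it. Proposition 4.1, homogeneity and invariance show that $\sigma'$ is single-valued and linear on each closed half-space.

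The set where $\dim W\le k$ is constructible, so by (7) it is a finite union of $k$-patches. Finally, $\Omega$ is a finite union of locally closed sets of constant type. The union of their interiors is dense, and there $\sigma$ is of class $C^{r-1}$ by (7). ∎

An exact description needs one refinement: where B-differentiability fails, one of the two equations of the patch gains a derivative. This comes from a variant of the Kneser-Glaeser rough composition theorem (see [1]).

**Proposition 4.3** *Let $u$ be of class $C^{r-1}$ near a compact set $A\subset\mathbb R^d$, and let $\Psi(w,u)$ be of class $C^r$ near its graph. Suppose that $\Psi$ and $\nabla_u\Psi$ vanish at $(w,u(w))$ for all $w\in A$. Then some $C^r$ function $b$ near $A$ satisfies $b(w)=0$ and $\nabla b(w)=\nabla_w\Psi(w,u(w))$ on $A$.*

**Proof.** If $r=\infty$, take $b=\Psi(\cdot,u(\cdot))$. Otherwise, for $w\in A$ let $U_w$ be the Taylor polynomial of $u$ at $w$ of degree $r-1$, and put $\beta_w=\Psi(\cdot,U_w(\cdot))$. We apply Whitney's extension theorem [18] to the $r$-jets of $\beta_w$ at $w$.

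The $r$-th derivatives of the $\beta_w$ are equicontinuous. It therefore suffices to show that
$$D^j\beta_w(\tilde w)-D^j\beta_{\tilde w}(\tilde w)=o(h^{r-j}),\qquad 0\le j\le r,$$
uniformly for $w,\tilde w\in A$ as $h=|w-\tilde w|\to0$. We know that $D^i(U_w-U_{\tilde w})(\tilde w)=o(h^{r-1-i})$ for $i\le r-1$.

For $j=r$ the claim follows from uniform continuity. For $j=0$, the vanishing of $\nabla_u\Psi$ makes the difference $o(h^{2r-2})$, which suffices because $r\ge2$.

For $0<j<r$, the chain rule writes $D^j\beta$ as $\nabla_u\Psi\cdot D^jU$ plus a $C^1$ function of $(\tilde w,U,\dots,D^{j-1}U)$. The first term is zero for $U_{\tilde w}$ and $o(h^{r-1})$ for $U_w$. The two values of the second term differ by $o(h^{r-j})$. ∎

For the converse we use a model problem patterned on Robinson's example. Its variables are $\xi\in\mathbb R^2$ and $\tau\in\mathbb R$:

$$\text{minimize }\tfrac12|\xi|^2+\tfrac12(\tau+1)^2\quad\text{subject to}\quad\tau\ge0,\quad\tau\ge g(\xi,w):=b(w)+\theta(\xi_1,w)+c(w)\xi_2. \tag{8}$$

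Here $b,\theta,c$ are of class $C^r$, with $\theta(0,w)=0$ and $0\le\partial_1^2\theta\le2$, where $\partial_1=\partial/\partial\xi_1$. Put $a(w)=\partial_1\theta(0,w)$. The problem projects a fixed point onto a convex set, and Slater's condition holds. Its solution $\sigma$ is thus a stable branch with $\kappa=1$.

**Proposition 4.4** *The solution of (8) has the following properties.*

(a) *If $c(\bar w)\ne0$, it is Lipschitz near $\bar w$, hence B-differentiable at $\bar w$.*

(b) *If $a,b,c$ and their gradients vanish at $\bar w$, it is differentiable at $\bar w$.*

(c) *If $a,b,c$ vanish at $\bar w$ and $\nabla a(\bar w),\nabla b(\bar w)$ are independent, it is not B-differentiable at $\bar w$.*

**Proof.** In (a) the two constraint gradients are independent and the Lagrangian is strongly convex, so [13, Theorem 4.1] applies.

Let $b_+=\max\{b,0\}$. Comparison with the feasible point $(0,b_+)$ gives $0\le\tau\le b_+$, and gives $\sigma=0$ when $b\le0$. The multiplier $y$ of the second constraint satisfies $\xi=-y\nabla_\xi g$ and $0\le y\le1+\tau$, with $y=1+\tau$ if $g>0$. By convexity of $g$ we have $|\xi|^2\le-y\langle\nabla_\xi g(0,w),\xi\rangle$, so
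$$|\xi|\le(1+b_+)\,|(a,c)|.$$
These bounds prove (b).

For (c), choose $w'$ orthogonal to $\nabla b(\bar w)$ but not to $\nabla a(\bar w)$, and let $w_t^\pm=\bar w+tw'\pm t^{3/2}\nabla b(\bar w)$. Then $b(w_t^\pm)=\pm t^{3/2}|\nabla b(\bar w)|^2+O(t^2)$, so $\sigma(w_t^-)=0$ for small $t>0$.

At $w_t^+$ we have $\xi=O(t)$. Hence $g=b+O(t^2)>0$ and $y\ge1$, so that
$$|a|\le|\partial_1\theta(\xi_1,w_t^+)|+2|\xi_1|\le3|\xi_1|.$$
Thus $\sigma(w_t^+)$ is not $o(t)$, although the two curves have the same initial velocity. ∎

A *ridge* is a locally closed subset of $\Omega$ that, near each of its points, lies in a set $\{a=b=0\}$ with $a\in C^{r-1}$, $b\in C^r$ and $\nabla a,\nabla b$ linearly independent. For a stable branch $\sigma$, let $Z_B(\sigma)$ be the set of points at which it is not B-differentiable. Let $Z_{\rm Lip}(\sigma)$ be the set of points having no neighborhood on which it is Lipschitz.

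**Theorem 4.5** *For sets $Z,Z^*\subset\Omega$ and $2\le r\le\infty$, the following are equivalent.*

(a) *Some problem (1) with $C^r$ data, in any number of variables and constraints, has a stable branch $\sigma$ with $Z_B(\sigma)=Z$ and $Z_{\rm Lip}(\sigma)=Z^*$.*

(b) *The set $Z^*$ is closed and nowhere dense in $\Omega$, and $Z$ is a finite union of ridges contained in $Z^*$.*

*When these hold, the problem can be taken to be the projection of a fixed point onto a set defined by convex inequalities satisfying Slater's condition. If $r=\infty$, the inequalities can be taken affine in $x$.*

**Proof.** Assume (a). The set $Z^*$ is closed by definition and nowhere dense by Theorem 4.2. It contains $Z$ because $\sigma$ is proto-differentiable. Since $Z$ is constructible, it remains to find, for each $\bar w\in Z$, functions $a$ and $b$ as in the definition of a ridge that vanish at all nearby points of the same type.

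The manifold $M$ in (7) has codimension at least two. Also $Q$ is not a singleton, since otherwise every $w'$ would be exposing and $\sigma'$ would be single-valued. The difference of two multipliers with different $q$ is a relation $\sum\mu_i\nabla_xf_i=0$ with $\sum\mu_i\nabla_wf_i\ne0$. Hence some circuit $C\subset I$ of the first family in (4) has a relation with this property.

With $\mu^C$ from the proof of Proposition 3.1 and $X$ from (7), put
$$\Psi(w,(x,\mu))=\sum_{i\in C}\mu_if_i(x,w),\qquad u(w)=\big(X(w),\mu^C(X(w),w)\big).$$
At nearby points of the same type, the constraints in $C$ are active and their $x$-gradients are dependent. So $\Psi$, $\nabla_\mu\Psi$ and $\nabla_x\Psi$ all vanish at $(w,u(w))$.

Apply Proposition 4.3 to the closure of the set of these points in a small ball. It gives a $C^r$ function $b$ vanishing on them, with $\nabla b(\bar w)=\sum\mu_i^C\nabla_wf_i\ne0$. Among the defining functions of $M$ there is one, $a$, whose gradient at $\bar w$ is independent of $\nabla b(\bar w)$. This proves (b).

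Now assume (b). When finitely many problems (8) are posed in separate blocks of variables and their objectives are added, each of the sets $Z_B$ and $Z_{\rm Lip}$ is the union of those of the blocks. Two constructions therefore suffice.

*Blocks that realize a ridge $A\subset Z^*$.* Choose an open set $U\subset\Omega$ in which $A$ is closed, and a $C^\infty$ function $c\ge0$ whose zero set is the closure $\bar A$ in $\Omega$. Cover $A$ by small balls in $U$ on which defining pairs are available. By the covering theorem quoted in Section 3, it is enough to construct one block for each of $d+1$ families $\{V_k\}$ of disjoint open sets refining this cover.

On $V_k$ we have a defining pair $a_k\in C^{r-1}$, $b_k\in C^r$, which we may take to be compactly supported functions on $\mathbb R^d$. Fix $\psi\in C_c^\infty(\mathbb R^d)$ with integral one, and set
$$\theta_k(\xi_1,w)=\xi_1\int a_k(w+\xi_1z)\psi(z)\,dz.$$
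Integration by parts gives
$$\partial_1\theta_k=\int a_k(w+\xi_1z)\,[\psi-\operatorname{div}(z\psi)]\,dz,\qquad\nabla_w\theta_k=-\int a_k(w+\xi_1z)\nabla\psi\,dz.$$
Hence $\theta_k\in C^r$, $\partial_1\theta_k(0,\cdot)=a_k$, and $\partial_1^2\theta_k$ is bounded.

Let $\chi_k\ge0$ be a $C^\infty$ function that is positive exactly on $V_k$. Define
$$b=\sum\varepsilon_k\chi_kb_k,\qquad\theta=\tfrac12\xi_1^2+\sum\varepsilon_k\chi_k\theta_k,$$
with $\varepsilon_k>0$ so small that the series converge locally in $C^r$ and $0\le\partial_1^2\theta\le2$. Then $a=\sum\varepsilon_k\chi_ka_k$. When $r=\infty$, we may instead take $\theta_k=\xi_1a_k$ and omit $\frac12\xi_1^2$.

Off $\bar A$, Proposition 4.4(a) applies. On $\bar A\cap V_k=A\cap V_k$, part (c) applies. At the other points of $\bar A$, the nonnegative functions $c$ and $\chi_k$ vanish together with their gradients, so part (b) applies. This block thus has $Z_B=A\cap\bigcup V_k$ and $Z_{\rm Lip}\subset\bar A\subset Z^*$.

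*A block with $Z_B=\emptyset$ and $Z_{\rm Lip}=Z^*$.* We may suppose $Z^*\neq\emptyset$. Since $Z^*$ is closed and nowhere dense, there are distinct points $w_k\in\Omega\setminus Z^*$ whose set of accumulation points in $\Omega$ is $Z^*$. Summing small smooth functions supported in disjoint balls around them, we obtain $b\in C^\infty$ with $b(w_k)=0$, $\nabla b(w_k)\ne0$, and with $b$ and $\nabla b$ vanishing on $Z^*$.

Choose a $C^\infty$ function $c\ge0$ with zero set $Z^*$ and $c(w_k)\le|\nabla b(w_k)|/k$. To obtain one, take a partition of unity on $\Omega\setminus Z^*$ with compact supports and sum it with sufficiently small positive coefficients. Each support contains only finitely many $w_k$. Put $\theta=0$.

By Proposition 4.4(a,b), the solution is locally Lipschitz off $Z^*$ and B-differentiable everywhere. Where $c>0$ and $0\le b\le c^2$, it has $\xi_2=-b/c$. Its slope at $w_k$ in the direction of $\nabla b(w_k)$ is therefore at least $k$ in absolute value. So it is not Lipschitz near any point of $Z^*$. ∎

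For $d=1$ the set $Z_B$ is always empty. For $d=2$ the possible sets $Z_B$ are exactly the finite unions of discrete sets. In every dimension $d\ge1$, a $C^\infty$ quadratic program can have a solution that is everywhere B-differentiable but fails to be locally Lipschitz on a set of positive measure.

## 5 Values of the Proto-derivative

Although the proto-derivative of a stable branch is seldom multivalued, its values at the exceptional points obey very few restrictions.

**Theorem 5.1** *For a set $D\subset\mathbb R^k$, the following are equivalent.*

(a) *$D$ is a linear image of $\sigma'(w')$ for some stable branch of some problem (1), at some parameter value and in some direction $w'$, the dimensions $n,d,m$ being unrestricted.*

(b) *$D$ is nonempty, compact, connected and semialgebraic.*

*The problem in (a) can be taken convex in $x$, with polynomial data of degree at most two.*

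**Proof.** The set $\sigma'(w')$ is nonempty and compact by calmness, and semialgebraic by Theorem 2.1. Suppose that it splits into two disjoint nonempty compact parts. Reach a point of each part along the same sequence $t_j\downarrow0$, using directions $w_j',\tilde w_j'\to w'$. The difference quotient is continuous on the segment between these directions. For large $j$ it must therefore take a value there at a fixed positive distance from $\sigma'(w')$. These values are bounded, and their cluster points belong to $\sigma'(w')$, a contradiction. Thus (a) implies (b).

Assume (b). We first write $D=\bigcup_{i=1}^l\Lambda_i(V_i)$, where each $\Lambda_i$ is linear and each $V_i$ is a compact connected submanifold of a Euclidean space with the following property:

(∗) finitely many polynomials of degree at most two vanish on the manifold, and their gradients span its normal space at every point.

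To do this, write $D$ as a finite union of sets $\{g_1\ge0,\dots,g_e\ge0\}$ with polynomials $g_j$ [3, Theorem 2.7.2]. Each is a projection of the compact algebraic set $\{g_j=z_j^2\text{ for all }j\}$. By resolution of singularities [6], with induction on dimension for the singular locus, a compact real algebraic set is a finite union of images of compact nonsingular ones under regular mappings. Passing to graphs makes the mappings linear. Adding variables for the monomials in generators of the ideals makes the equations quadratic. The connected components then serve as the $V_i$.

Let
$$E_i=\{(z_0,z_1,\dots,z_l): z_j\in V_j\text{ for }j\ge1,\ z_0=\Lambda_iz_i\},\qquad E=\bigcup E_i.$$
Each $E_i$ is a compact connected manifold with property (∗). Moreover $E_i$ meets $E_j$ whenever $\Lambda_i(V_i)$ meets $\Lambda_j(V_j)$. So $E$ is connected and projects onto $D$. We shall realize $E\times\{0\}$ as a value of a proto-derivative.

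Let $P_i$ be the maximum of the absolute values of the polynomials in (∗) for $E_i$, scaled so that their Hessians have norm at most $\frac12$. For some $\kappa>0$ we have $P_i\ge\kappa\operatorname{dist}(\cdot,E_i)$ near $E_i$.

Fix a small $\delta>0$. By connectedness and compactness there is a finite sequence of triples $(i_j,c_j,\gamma_j)$, with $c_j\in E_{i_j}$ and $\gamma_j\in\{0,\delta\}$, such that:

- two consecutive triples either have the same $i$ and $|c_j-c_{j+1}|\le\delta$, or have the same $c$ and $\gamma_j=\gamma_{j+1}=\delta$;
- every point of each $E_i$ is within $\delta$ of some $c_j$ with $i_j=i$ and $\gamma_j=0$.

For a vector $\omega$ and a scalar $\alpha$, define
$$\varphi_j(x)=\tfrac12|x-c_j|^2+P_{i_j}(x)+\gamma_j|x-c_j|_1,$$
$$F(x;\omega,\alpha)=\delta|x-\omega|_1+\max_j\{\varphi_j(x)+j\alpha-Rj^2\}.$$
The $\varphi_j$ are strongly convex. The minimizer $\xi=\xi(\omega,\alpha)$ of $F$ also minimizes

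$$\delta|x-\omega|_1+\sum\lambda_j\varphi_j(x) \tag{9}$$

for some convex weights $\lambda_j$ supported on the indices that attain the maximum at $\xi$. In particular, $\xi$ lies in a ball independent of $\omega$, $\alpha$ and $R$.

Take $R$ larger than all the nonnegative functions $\varphi_j$ on this ball. The term $-Rj^2$ then ensures that at most two indices attain the maximum, and that they are consecutive. When $\alpha=2Rj$, only $j$ does.

We claim that the range of $\xi$ is $E$. Suppose first that the active triples have the same $c$ and have $\gamma=\delta$. Then $c$ minimizes $\delta|x-\omega|_1+\delta|x-c|_1$ and each remaining term of (9). Hence $\xi=c\in E$.

Otherwise the active triples have the same $i$. Then (9) is the sum of $P_i$, a function with Lipschitz constant $O(\delta)$, and $\frac12|x-c|^2$ for some $c$ within $\delta$ of $E_i$. Here the constants in $O(\delta)$ depend only on the dimension. Comparison with the point of $E_i$ nearest to $c$ gives $|\xi-c|=O(\delta)$. Comparison with the point of $E_i$ nearest to $\xi$ then gives
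$$\kappa\operatorname{dist}(\xi,E_i)\le P_i(\xi)\le O(\delta)\operatorname{dist}(\xi,E_i).$$
For small $\delta$ this forces $\xi\in E_i$.

Conversely, let $\omega\in E_i$. Choose $j$ with $i_j=i$, $\gamma_j=0$ and $|\omega-c_j|\le\delta$. The point $\omega$ minimizes both $P_i$ and $\frac12|x-c_j|^2+\delta|x-\omega|_1$, so $\xi(\omega,2Rj)=\omega$. This proves the claim.

Finally, $F$ is the maximum of finitely many functions $h_\nu(x)+\langle q_\nu,(\omega,\alpha)\rangle$, where each $h_\nu$ is a strongly convex quadratic polynomial. Let $\hat h_\nu(x,t)=t^2h_\nu(x/t)$ be the associated quadratic form. With parameter $w=(t,w_*)$, consider the problem
$$\text{minimize }\tau\quad\text{subject to}\quad\hat h_\nu(x,t)+\langle q_\nu,w_*\rangle\le\tau\ \text{ for all }\nu.$$
Slater's condition holds, and eliminating $\tau$ leaves a uniformly strongly convex, locally Lipschitz function of $x$. The solution $\sigma$ is therefore a stable branch, with $\sigma(0)=0$.

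For $t>0$, the $x$-component of $\sigma$ is $t\,\xi(w_*/t^2)$, and its $\tau$-component is $O(t^2+|w_*|)$. At $w=0$ we conclude that $\sigma'(1,0)=E\times\{0\}$. ∎
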